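# Realizing families of relatively irreducible infeasible subsystems with few linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** When the inequalities of an infeasible system are split into hard and soft ones, its minimal conflicts are the relatively irreducible infeasible subsystems (RIISs). We ask how many hard inequalities are needed to obtain a prescribed family of RIISs on $m$ soft inequalities, with no limit on the length of the coefficients. For almost all families, we show that the answer is $2^{m/3}$ up to a factor polynomial in $m$. For arbitrary families we prove the weaker upper bound $O(2^{(1/2-\varepsilon)m})$, where $\varepsilon>0$ is a constant. The main tool is a polytope with $10t$ inequalities that stores any table of $t^3$ bits. It also shows that every subset of $\{0,1\}^n$ is the set of binary points of a polytope of extension complexity $O(2^{n/3})$. This is optimal up to a constant factor and closes the gap between the exponents $1/3$ and $1/2$ left by Hrubeš and Talebanfard. Finally, we count the families that arise without hard inequalities, up to a constant factor in the exponent, when the rank and the corank are at least 24.

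**Keywords** Systems of linear inequalities · Irreducible infeasible set · Alternative polyhedron · Extended formulations

## 1 Introduction

The logical content of an infeasible linear system is the list of its irreducible infeasible subsystems (IISs). This list determines which repairs are possible and how the conflicts group into clusters. It is far from arbitrary. Ryan (1996) showed that it is a bicolourable hypergraph, and Amaldi et al. (2003) related it to the vertex-facet incidences of a polytope.

Most models also contain inequalities that nobody is willing to relax. Following Chinneck and Dravnieks (1991), Omer and Poss (2021) keep these hard inequalities in force and require minimality only among the soft ones. They call the resulting subsystems RIISs, and show that the usual correspondence with the vertices of an alternative polyhedron survives in one direction only. One would like to know how much structure is left. With enough hard inequalities any family of pairwise incomparable sets can occur, so the question is how many are needed. The same question measures what a linear subproblem can express through the combinatorial Benders' cuts of Codato and Fischetti (2006).

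Close relatives of this quantity appear in complexity theory, notably the monotone linear programs of de Oliveira Oliveira and Pudlák (2019). The closest earlier work is that of Hrubeš and Talebanfard (2023). They prove that every subset of $\{0,1\}^n$ is the set of binary points of a polytope of extension complexity $O(2^{n/2})$, and that some subsets require $2^{(1-o(1))n/3}$. The exponent $1/2$ is the natural guess, because $h$ inequalities have about $h^2$ coefficients. Rothvoß (2013) proved a lower bound with this exponent when the polytope must be the convex hull of the subset.

We show that the right exponent is $1/3$. Our contributions are as follows.

First, we store an arbitrary table of $t^3$ bits in a polytope with $10t$ inequalities. This settles the problem of Hrubeš and Talebanfard up to a constant factor (Theorem 3). It also shows that $h$ hard inequalities generate $2^{\Theta(h^3)}$ families of RIISs when $m$ is large and $m\le h\le 2^{m/3}/m$ (Corollary 1).

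Second, we realize prescribed families. This is more delicate, because infeasibility can be certified by a fractional combination of table entries. We prove that $2^{m/3}$ hard inequalities are necessary and sufficient for almost all families, up to polynomial factors (Theorem 4). Every family can be realized with $O(2^{(1/2-\varepsilon)m})$ of them (Theorem 5), but we do not determine the worst-case exponent. These upper bounds use exponentially long coefficients, which is unavoidable.

Third, we count the families of IISs of systems with $m$ inequalities and rank $n$. With $r=\min(n,m-n)\ge24$, their number is $2^{\Theta(mr^2\log(m/r))}$ (Theorem 6).

Section 2 gives the definitions and the counting bound. Section 3 restates the problem in terms of the projected alternative polyhedron, and Section 4 constructs the table. Section 5 treats prescribed families, Section 6 treats systems without hard inequalities, and Section 7 concludes.

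### 1.1 Notations

A system $\mathcal S=\mathcal A\cup\mathcal B$ consists of $h$ hard inequalities $\mathcal A: Ax\le a$ and $m$ soft inequalities $\mathcal B: Bx\le b$. Its coefficients are real and its number of variables is unrestricted. We use the following conventions.

- We write $[m]=\{1,\dots,m\}$. For $J\subseteq[m]$, $\mathcal B_J$ is the corresponding subsystem and $\mathbf 1_J$ is the incidence vector of $J$.
- The support of $z$ is $\sigma(z)$, and $e_i$ is a unit vector. A *probability vector* is nonnegative with sum one.
- The *size* of a polytope is its extension complexity, i.e., the least number of inequalities of a polyhedron that maps affinely onto it. Equations are not counted in the size. The system $\mathcal S$ itself contains no equations.
- Logarithms are in base two, and $H$ is the binary entropy function.
- "Almost all" refers to a proportion that tends to one as the ground set grows.

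## 2 Families of irreducible infeasible subsystems

**Definition 1** (Omer and Poss (2021)) A set $J\subseteq[m]$ is an RIIS if $\mathcal A\cup\mathcal B_J$ is infeasible and $\mathcal A\cup\mathcal B_{J'}$ is feasible for every $J'\subsetneq J$. When $\mathcal A$ is empty, it is an IIS.

**Definition 2** A *family* $\mathcal F$ is a nonempty collection of nonempty subsets of $[m]$, none of which contains another. A set is *free* if it contains no member of $\mathcal F$. We denote by $h(\mathcal F)$ the least number of hard inequalities in a system whose RIISs are exactly the members of $\mathcal F$.

*Example 1* Take the soft inequalities $x_j\le0$ for $j\in[m]$, and the hard inequalities $\sum_{j\in X}x_j\ge1$ for $X\in\mathcal F$. The RIISs are the members of $\mathcal F$, so $h(\mathcal F)\le|\mathcal F|$. Hard inequalities are already needed for $\mathcal F=\{\{1,2\},\{1,3\},\{2,3\}\}$, since three half-spaces cannot have pairwise opposite normals. □

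We rely on two classical results.

**Theorem 1** (Gleeson and Ryan (1990)) *The IISs of $Cx\le c$ are the supports of the vertices of $\{y\ge0 : C^Ty=0,\ c^Ty\le-1\}$.*

Equivalently, an IIS is a minimal linearly dependent set of rows of $C$ that has a positive dependency $y$ with $c^Ty<0$.

**Theorem 2** (Warren (1968); see Matoušek (2002), Theorem 6.2.1) *If $s\ge v\ge2$, then $s$ real polynomials of degree at most $D$ in $v$ variables take at most $(50Ds/v)^v$ sign vectors in $\{-,0,+\}^s$.*

The next bound follows the counting method of Goodman and Pollack (1986) and Alon (1986). Hrubeš (2020) applies this method to Boolean functions computed over the reals.

**Proposition 1** *At most $2^{2(h+m+2)^3}$ families on $[m]$ satisfy $h(\mathcal F)\le h$.*

*Proof* Adding inequalities $0\le1$, we can assume that the system has $N=h+m$ rows. The feasibility of every subsystem is unchanged if we keep only a basis of the columns and then add zero columns. So we can also assume that there are $N$ variables.

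By Theorem 1 and Cramer's rule, the signs of the square minors of the augmented $N\times(N+1)$ matrix determine the IISs of the whole system. They therefore determine the RIISs. There are at most $2^{2N+1}$ minors, each of degree at most $N$ in $N(N+1)$ variables. Theorem 2 bounds the number of sign vectors by $2^{(2N+7)N(N+1)}\le2^{2(N+2)^3}$. □

## 3 Alternative polyhedron and certificate polytopes

It is easier to design the certificates of infeasibility than the system itself.

**Definition 3** A polytope $Z\subseteq\mathbb R^m_+$ *accepts* $J\subseteq[m]$ if $\sigma(z)\subseteq J$ for some $z\in Z$. Otherwise it *rejects* $J$.

**Lemma 1** *Let $Z\subseteq\mathbb R^m_+$ be a nonempty polytope of size $s$. There is a system with $s+2$ hard inequalities such that $\mathcal A\cup\mathcal B_J$ is infeasible if and only if $Z$ accepts $J$.*

*Proof* Since $Z$ is bounded, the image of a point of its extension is an affine function of the $s$ slacks of that point. Adding one coordinate fixed to one, we can write $Z=\{Dv : Ev=f,\ v\in\mathbb R_+^{s+1}\}$. Consider the following system in the variables $(x,p)$:

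$$\mathcal A:\ E^Tp\le D^Tx,\quad f^Tp\ge1,\qquad\qquad \mathcal B:\ x_j\le0,\ j\in[m].$$

By linear programming duality, $x$ extends to a solution of $\mathcal A$ if and only if $z^Tx\ge1$ for all $z\in Z$. If $Z$ accepts $J$, this is incompatible with $x_J\le0$. If $Z$ rejects $J$, then $\sum_{j\notin J}z_j$ has a positive minimum on $Z$, and we can take for $x$ a large multiple of $\mathbf 1_{[m]\setminus J}$. □

For this system, the projected alternative polyhedron studied by Omer and Poss (2021) is $\{\tau z : \tau\ge1,\ z\in Z\}$. To bound $h(\mathcal F)$, it is now enough to find a small polytope that accepts the members of $\mathcal F$ and rejects the free sets. We will assemble it with three standard operations.

**Lemma 2** *Let $Z_1,\dots,Z_q\subseteq\mathbb R^m_+$ be nonempty polytopes of sizes $s_1,\dots,s_q$.*

1. *The convex hull of their union has size at most $\sum_i(s_i+1)$. It accepts $J$ if and only if some $Z_i$ does.*
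2. *Their Minkowski sum has size at most $\sum_is_i$. It accepts $J$ if and only if every $Z_i$ does.*
3. *If $0\notin Z_1$, some polytope of size at most $s_1+2m+2$ accepts $J$ if and only if $Z_1$ rejects $[m]\setminus J$.*

*Proof* The support of a positive combination of nonnegative vectors is the union of their supports. This gives the acceptance statements in items 1 and 2. The size bound in item 1 is that of Balas (1998), and the one in item 2 is immediate.

For item 3, take $\{x\in[0,K]^m : z^Tx\ge1\ \forall z\in Z_1\}$ with $K$ large, and apply the proof of Lemma 1. □

## 4 Storing a table in a polytope

We store each row of a table in one long number and let a small system of inequalities recover its digits. This imitates the bit extraction technique for neural networks (Bartlett et al. (1998, 2019)). A network recovers the digits with nonlinear gates, whereas we only have convex constraints. We replace the gates by the fact that a deformed cube can have all its vertices on the boundary of a two-dimensional projection.

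### 4.1 Recovering the digits

Let $K_L\subseteq[0,1]^L$ be the Klee–Minty cube

$$\frac{v_{k-1}}3\le v_k\le1-\frac{v_{k-1}}3,\qquad k\in[L],$$

where $v_0=0$. For $R\subseteq[L]$, let $v(R)$ be the point at which the upper bound is tight for $k\in R$ and the lower bound is tight for $k\notin R$. Define

$$\theta(R)=v_L(R),\qquad g(v)=\sum_{k=1}^L9^{k-L}\Big(v_k-\frac{v_{k-1}}3\Big).$$

The next lemma is a form of the large shadow of this cube described by Gärtner et al. (2013). We include a proof.

**Lemma 3** *The only point $v\in K_L$ with $v_L=\theta(R)$ and $g(v)=\theta(R)^2$ is $v(R)$.*

*Proof* The product of the two slacks at index $k$ equals $v_k-v_{k-1}/3-v_k^2+v_{k-1}^2/9$. The quadratic terms telescope in the weighted sum, so

$$\sum_{k=1}^L9^{k-L}\Big(v_k-\frac{v_{k-1}}3\Big)\Big(1-\frac{v_{k-1}}3-v_k\Big)=g(v)-v_L^2.$$

Every term on the left is nonnegative on $K_L$. Hence $v\in K_L$ satisfies $g(v)=v_L^2$ if and only if $v=v(R')$ for some $R'$.

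At such a point, $v_k\ge2/3$ if $k\in R'$ and $v_k\le1/3$ otherwise. So $v_k$ tells which bound is tight, and thereby determines $v_{k-1}$. By backward induction, $v_L$ determines $R'$. □

*Example 2* For $L=2$, the points $v(R)$ are $(0,0)$, $(1,\frac13)$, $(1,\frac23)$ and $(0,1)$. The function $g(v)=v_2-\frac29v_1$ takes the values $0,\frac19,\frac49,1$ there. □

### 4.2 The table polytope

A *table* of order $t$ is a nonempty set $T\subseteq[t_1]\times[t_2]\times[t_3]$ with $t_1,t_2,t_3\le t$. Its rows are $T_{ij}=\{k : (i,j,k)\in T\}$.

**Proposition 2** *For every table $T$ of order $t$, there is a polytope $Q_T$ of size at most $10t$ whose points are triples of probability vectors $(\lambda,\mu,\nu)\in\mathbb R^{t_1}\times\mathbb R^{t_2}\times\mathbb R^{t_3}$, and such that, for all $i,j$ and every probability vector $\nu$,*

$$(e_i,e_j,\nu)\in Q_T\iff\sigma(\nu)\subseteq T_{ij}. \tag{1}$$

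*Proof* Set $L=t_3$ and $\theta_{ij}=\theta(T_{ij})\in[0,1]$. Let $Q_T$ be the set of triples of probability vectors for which some $v\in K_L$ satisfies

$$\Big|v_L-\sum_i\theta_{ij}\lambda_i\Big|\le1-\mu_j,\qquad\Big|g(v)-\sum_i\theta_{ij}^2\lambda_i\Big|\le1-\mu_j,\qquad j\in[t_2], \tag{2}$$

$$\nu_k\le3v_k-v_{k-1},\qquad k\in[t_3]. \tag{3}$$

Counting nonnegativity and the description of $K_L$, this makes $t_1+5t_2+4t_3\le10t$ inequalities. At $v=v(R)$, the right-hand side of (3) is zero for $k\notin R$, and it equals $3-2v_{k-1}\ge1$ for $k\in R$.

Suppose that $(e_i,e_j,\nu)\in Q_T$. The constraints (2) of index $j$ give $v_L=\theta_{ij}$ and $g(v)=\theta_{ij}^2$. Lemma 3 forces $v=v(T_{ij})$, and (3) then yields $\sigma(\nu)\subseteq T_{ij}$.

Conversely, suppose that $\sigma(\nu)\subseteq T_{ij}$ and take $v=v(T_{ij})$. Then (3) holds, and so do the constraints (2) of index $j$. The other constraints (2) hold because they compare two numbers of $[0,1]$ and have right-hand side one. □

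**Theorem 3** *For every $S\subseteq\{0,1\}^n$, there is a polytope $P$ of size at most $10\cdot2^{\lceil n/3\rceil}$ with $P\cap\{0,1\}^n=S$. For almost all $S$, every such polytope has size $\Omega(2^{n/3})$.*

*Proof* Assume that $S\neq\emptyset$. Split the coordinates into three blocks of at most $\lceil n/3\rceil$ elements, and list the binary vectors on these blocks as $(\alpha_i)$, $(\beta_j)$ and $(\gamma_k)$. Let $T=\{(i,j,k) : (\alpha_i,\beta_j,\gamma_k)\in S\}$, and let $P$ be the image of $Q_T$ under

$$(\lambda,\mu,\nu)\mapsto\Big(\sum_i\lambda_i\alpha_i,\ \sum_j\mu_j\beta_j,\ \sum_k\nu_k\gamma_k\Big).$$

Binary vectors are extreme points of the cube, so an image point is binary only if $\lambda$, $\mu$ and $\nu$ are unit vectors. By (1), $P\cap\{0,1\}^n=S$.

For the lower bound, suppose that $S$ is the set of binary points of a polytope of size $s$. Eliminate the equations of its extension by substitution. Take the remaining inequalities and $0\le x\le\mathbf 1$ as hard inequalities, and the $2n$ inequalities $x_j\le0$ and $x_j\ge1$ as soft ones. The RIISs determine $S$. By Proposition 1, at most $2^{2(s+4n+2)^3}$ nonempty sets arise in this way, out of $2^{2^n}-1$. □

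In other words, every set of binary vectors has a mixed-integer formulation with $O(2^{n/3})$ inequalities and no additional integer variable. We also obtain that Proposition 1 has the right order.

**Corollary 1** *For $m$ large and $m\le h\le2^{m/3}/m$, the number of families with $h(\mathcal F)\le h$ is $2^{\Theta(h^3)}$.*

*Proof* Let $t=\lfloor(h-2)/10\rfloor$, and take three disjoint blocks of $\lfloor m/3\rfloor$ elements. As $t\le\binom{\lfloor m/3\rfloor}{\lfloor m/6\rfloor}$, each block has $t$ distinct subsets of cardinality $\lfloor m/6\rfloor$. Call them $(U_i)$, $(V_j)$ and $(W_k)$, and set

$$\pi(\lambda,\mu,\nu)=\sum_i\lambda_i\mathbf 1_{U_i}+\sum_j\mu_j\mathbf 1_{V_j}+\sum_k\nu_k\mathbf 1_{W_k}. \tag{4}$$

The set $U_i\cup V_j\cup W_k$ contains exactly one set of each list. By (1), $\pi(Q_T)$ accepts it if and only if $(i,j,k)\in T$. Lemma 1 thus turns the $2^{t^3}-1$ tables into distinct families with $h(\mathcal F)\le h$. Proposition 1 gives the upper bound. □

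## 5 Realization of a prescribed family

Property (1) says nothing about fractional $\lambda$ and $\mu$. If a free set contains several $U_i$ or several $V_j$, a certificate may average several stored numbers, and the free set may be wrongly accepted. We prevent this by hashing, as in colour-coding (Alon et al. (1995)). Applebaum et al. (2020) use hashing for a similar purpose in secret sharing.

**Lemma 4** *Let $T$ be a table of order $t$, and let $(U_i)$, $(V_j)$, $(W_k)$ be lists of subsets of $[m]$ indexed by its three coordinates. Let $M\ge1$ be an integer, and let $\mathcal Y$ be a collection of sets such that every $Y\in\mathcal Y$*

- *contains no set $U_i\cup V_j\cup W_k$ with $(i,j,k)\in T$;*
- *contains $U_i$ for at most $M$ indices $i$, and $V_j$ for at most $M$ indices $j$.*

*Then some polytope of size $O(M^4t\log(2+|\mathcal Y|))$ accepts $U_i\cup V_j\cup W_k$ for every $(i,j,k)\in T$ and rejects every $Y\in\mathcal Y$. It also rejects every set that contains no member of one of the three lists.*

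*Proof* A colouring $\varphi$ gives one of $M^2$ colours to each index $i$ and to each index $j$. For a pair of colours $(c,c')$, restrict $Q_T$ by the equations $\lambda_i=0$ if $i$ does not have colour $c$, and $\mu_j=0$ if $j$ does not have colour $c'$. Let $Z_{\varphi,c,c'}$ be the image of this restriction under (4), and let $Z_\varphi$ be the convex hull of these images.

By Lemma 2, $Z_\varphi$ has size $O(M^4t)$. By (1), it accepts $U_i\cup V_j\cup W_k$ whenever $(i,j,k)\in T$. The support of each of its points contains a member of each list.

Call $\varphi$ *good* for $Y$ if the indices $i$ with $U_i\subseteq Y$ have distinct colours, and so do the indices $j$ with $V_j\subseteq Y$. We claim that $Z_\varphi$ then rejects $Y\in\mathcal Y$. Otherwise, some point $\pi(\lambda,\mu,\nu)$ of some $Z_{\varphi,c,c'}$ has its support in $Y$. Every $i\in\sigma(\lambda)$ has colour $c$ and satisfies $U_i\subseteq Y$, so $\lambda$ is a unit vector $e_i$. Likewise, $\mu=e_j$. For any $k\in\sigma(\nu)$, (1) gives $(i,j,k)\in T$, while $U_i\cup V_j\cup W_k\subseteq Y$. This is a contradiction.

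A uniformly random colouring is good for a given $Y$ with probability at least $\big(1-\binom M2/M^2\big)^2\ge1/4$. Draw $\lceil3\log(2+|\mathcal Y|)\rceil$ independent colourings. Since $(3/4)^3<1/2$, with positive probability every $Y\in\mathcal Y$ has a good colouring among them. The Minkowski sum of the corresponding polytopes $Z_\varphi$ has all the required properties. □

*Example 3* Include each triple of $[m]$ in $\mathcal F$ independently with probability $1/2$. A given set of $s$ elements is free with probability $2^{-\binom s3}$. So, with probability tending to one, all free sets have $O(\sqrt{\log m})$ elements. Lemma 4 with three lists of singletons then gives $h(\mathcal F)=O(m\log^{7/2}m)$, although $\mathcal F$ consists of about $m^3/12$ unstructured conflicts. □

### 5.1 Families with a small gap

**Definition 4** The *gap* of a family $\mathcal F$ is the least integer $w\ge0$ such that $|Y|\le|X|+w$ for every free set $Y$ and every $X\in\mathcal F$. We write $M_w=\sum_{i\le w}\binom mi$.

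**Proposition 3** *Let $\mathcal X\ne\emptyset$ and $\mathcal Y$ be collections of subsets of $[m]$, and let $w\ge0$. Assume that $X\not\subseteq Y$ and $|Y|\le|X|+w$ for all $X\in\mathcal X$ and $Y\in\mathcal Y$. Then some polytope of size $O(m^4M_w^4\,2^{m/3})$ accepts every $X\in\mathcal X$ and rejects every $Y\in\mathcal Y$.*

*Proof* Split $[m]$ into three blocks of at most $\lceil m/3\rceil$ elements. Group the members of $\mathcal X$ according to the numbers $(n_1,n_2,n_3)$ of their elements in the blocks. Fix a group. Let $(U_i)$, $(V_j)$ and $(W_k)$ list the subsets of the three blocks of cardinalities $n_1$, $n_2$ and $n_3$, and let $T$ record which unions belong to $\mathcal X$. This table has order $2^{\lceil m/3\rceil}$.

Consider a set $Y\in\mathcal Y$ that contains a member of each list. It has at least $n_1$, $n_2$ and $n_3$ elements in the respective blocks, and at most $n_1+n_2+n_3+w$ elements in total. Its excess in each block is thus at most $w$, so it contains at most $M_w$ members of each list.

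Apply Lemma 4 to these sets $Y$. We get a polytope of size $O(mM_w^4\,2^{m/3})$ that accepts the group and rejects them. By the last assertion of the lemma, it also rejects the other members of $\mathcal Y$. We conclude by taking the convex hull over the $O(m^3)$ groups. □

**Theorem 4**

1. *Every family of gap $w$ satisfies $h(\mathcal F)=O(m^4M_w^4\,2^{m/3})$. In particular, $h(\mathcal F)\le2^{m/3+o(m)}$ when $w=o(m)$.*
2. *There are constants $c,C>0$ such that almost all families on $[m]$ satisfy*

$$c\,m^{-1/6}\,2^{m/3}\le h(\mathcal F)\le m^C\,2^{m/3}.$$

*Proof* Item 1 follows from Proposition 3 and Lemma 1, together with the bound $M_w\le2^{H(w/m)m}$ for $w\le m/2$.

For the upper bound in item 2, we use the theorem of Korshunov (1981) on the typical structure of antichains. It implies that in almost all antichains of subsets of $[m]$, every member has cardinality within 2 of $m/2$. The map that sends an antichain to the antichain of its maximal free sets is a bijection. Hence, for almost all families, the maximal free sets also have cardinality within 2 of $m/2$. Almost all families therefore have gap at most 4, and item 1 applies.

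For the lower bound, let $\Gamma=\binom m{\lfloor m/2\rfloor}=\Theta(2^m/\sqrt m)$. There are at least $2^\Gamma-1$ families. By Proposition 1, at most $2^{\Gamma/2}$ of them satisfy $h(\mathcal F)\le(\Gamma/4)^{1/3}-m-2$. □

*Remark 1* The coefficients in (2) have $O(t)$ bits, and long coefficients cannot be avoided. Suppose that all data are integers of absolute value below $2^L$. Selecting columns as in Proposition 1 leaves at most $2^{(L+1)N(N+1)}$ systems with $N$ rows. If $L$ is polynomial in $m$, almost all families then need $2^{m/2}/m^{O(1)}$ hard inequalities.

### 5.2 Arbitrary families

For sets far from the middle cardinality, we use a monotone version of the two-block construction of Hrubeš and Talebanfard (2023).

**Lemma 5** *Let $\mathcal X$ be a nonempty collection of $k$-subsets of $[m]$. Some polytope of size $O\big(m^3\binom mk^{1/2}\big)$ accepts exactly the supersets of its members.*

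*Proof* Let $G=\binom mk^{1/2}$. For $X\in\mathcal X$, put $k_s=|X\cap[s]|$. As $s$ goes from 0 to $m$, the number $\binom s{k_s}$ goes from 1 to $G^2$ and grows by a factor at most $m$ at each step. At the first $s$ where it is at least $G$, we have

$$\binom s{k_s}\le mG\qquad\text{and}\qquad\binom{m-s}{k-k_s}\le G.$$

Group the members of $\mathcal X$ by this pair $(s,k_s)$.

For one group, let $\lambda$ be a probability vector on the $k_s$-subsets $U$ of $[s]$, and $\mu$ a probability vector on the $(k-k_s)$-subsets $V$ of $[m]\setminus[s]$. Impose

$$\lambda_U\le\sum_{V:\,U\cup V\in\mathcal X}\mu_V\qquad\text{for all }U,$$

and project to $\sum_U\lambda_U\mathbf 1_U+\sum_V\mu_V\mathbf 1_V$. The resulting polytope has size $O(mG)$ and accepts the group. If $\lambda_U>0$, then $\mu_V>0$ for some $V$ with $U\cup V\in\mathcal X$, so it accepts only supersets of members. Take the convex hull over the $O(m^2)$ groups. □

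**Theorem 5** *There is an absolute constant $\varepsilon>0$ such that every family on $[m]$ satisfies $h(\mathcal F)=O(2^{(1/2-\varepsilon)m})$.*

*Proof* Let $\eta=1/500$. Let $\mathcal X_k$ be the members of cardinality $k$, and $\mathcal Y_l$ the free sets of cardinality $l$. Whenever both collections are nonempty, we construct a polytope that accepts $\mathcal X_k$ and rejects $\mathcal Y_l$.

- If $|k-m/2|>\eta m$, Lemma 5 gives one of size $m^{O(1)}2^{H(1/2-\eta)m/2}$.
- If $|l-m/2|>\eta m$, apply Lemma 5 to the complements of the sets of $\mathcal Y_l$, and then item 3 of Lemma 2. The result accepts exactly the sets contained in no member of $\mathcal Y_l$, and it obeys the same size bound.
- Otherwise, apply Proposition 3 with $w=\lfloor2\eta m\rfloor$. Since $4H(1/250)+1/3<0.49$, the size is $O(2^{0.49m})$.

Take the Minkowski sum over $l$, then the convex hull over $k$, and apply Lemma 1. □

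## 6 Systems without hard inequalities

The counting method of Proposition 1 is also tight for ordinary IISs, even when the rank or the corank is small. Let $N(m,n)$ be the number of families of IISs of systems $Bx\le b$ with $m$ rows and $\operatorname{rank}B=n$. The *corank* of such a system is $m-n$. We start with a classical count of threshold functions, which goes back to Muroga (1965) for $q=2$.

**Lemma 6** *For $q\ge2$, the affine functions with no zero on the grid $\{0,\dots,q-1\}^k$ take at least $q^{k(k-1)/2}$ nonconstant sign patterns on it.*

*Proof* The case $k=1$ is clear. Given a function $\ell$ in $k-1$ variables, perturb it so that its values on the grid are distinct. The functions $\ell+\alpha x_k$ keep the pattern of $\ell$ on the layer $x_k=0$. As $\alpha$ ranges over the values that create no zero, they take $q^{k-1}+1$ patterns on the layer $x_k=1$. □

**Lemma 7** *For $k\ge1$ and $p,q\ge3$, there are at least $q^{pk(k-1)/2}$ combinatorial types of $(2k+2)$-dimensional polytopes with $kq+2p$ labelled facets.*

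*Proof* Let $R\subseteq\mathbb R^{2k}$ be the product of $k$ copies of the polygon with vertices $(s,s^2)$, $0\le s<q$. It has $kq$ facets, and its vertices project bijectively onto the grid of Lemma 6. Choose $p$ patterns from that lemma, with repetitions allowed, and represent them by affine functions $\ell_1,\dots,\ell_p$ on $R$. Put $c_i=(\cos(2\pi i/p),\sin(2\pi i/p))$. For small $\delta>0$, define

$$\Pi=\big\{(v,u)\in R\times\mathbb R^2 : c_i^Tu\le1,\ \ c_i^Tu\le1+\delta\ell_i(v),\ \ i\in[p]\big\}.$$

Fix $v\in R$ and move $u$ from the origin along $c_i$. Since $\delta$ is small, the first inequality to become tight has index $i$. It is $c_i^Tu\le1$ if $\ell_i(v)>0$, and the other one if $\ell_i(v)<0$. Each $\ell_i$ takes both signs in the interior of $R$, so these $2p$ inequalities define distinct facets. Taking $u=0$ shows that the facets of $R$ give $kq$ further facets.

Now let $v$ be a vertex of $R$. The facets coming from those of $R$ through $v$ have a common point with the facet $c_i^Tu=1$ if and only if $\ell_i(v)>0$. So the labelled type of $\Pi$ determines all $p$ patterns. □

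**Theorem 6** *If $r=\min(n,m-n)\ge24$, then $\log N(m,n)=\Theta(mr^2\log(m/r))$, with absolute implied constants.*

*Proof* For the upper bound, assume that $B$ has $n$ columns, and append the row $(0,\dots,0,1)$ to $(B\mid b)$. By Theorem 1, the IISs correspond to the minimal row dependencies of this matrix that are positive and involve the new row. They are determined by the signs of its maximal minors. By oriented matroid duality, they are also determined by the signs of the maximal minors of a basis of its left kernel. One of these two matrices has dimensions $(m+1)\times\rho$ with $\rho\in\{r,r+1\}$. Theorem 2 bounds the number of sign vectors by $\big(50\binom{m+1}\rho\big)^{\rho(m+1)}$, as required.

For the lower bound, set $k=\lfloor r/12\rfloor$, $p=\lfloor m/8\rfloor$ and $q=\lfloor m/(8k)\rfloor$. Since $m\ge2r$, we have $q\ge\max(3,m/r)$. It is therefore enough to produce $q^{pk(k-1)/2}$ families.

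It also suffices to obtain them with rank at most $n$ and corank at most $m-n$. Indeed, a bound on a new variable raises only the rank, an inequality $0\le1$ raises only the corank, and neither belongs to an IIS.

Suppose first that $r=n$. In $\mathbb R^k$, take the inequalities $x_j\le s$ and $x_j\ge s$ for $j\in[k]$ and $0\le s<q$. Add $p$ inequalities $\ell_i(x)\ge0$ chosen from Lemma 6. This system has rank $k\le n$ and at most $m/2\le m-n$ rows. Each grid point is the unique solution of a subsystem of the bounds, so the IISs determine the $p$ patterns.

Suppose now that $r=m-n$, and take a polytope $\Pi$ from Lemma 7. Its slack map is an affine bijection onto the nonnegative part of an affine subspace of dimension $2k+2$. This subspace misses the origin, because $\Pi$ is bounded. It can thus be written as $\{z : B^Tz=0,\ b^Tz=-1\}$. The system $Bx\le b$ has corank $2k+3\le r$ and at most $m/2\le n$ rows. By Farkas' lemma, $\mathcal B_J$ is infeasible if and only if the facets outside $J$ have a common point. Distinct labelled types therefore give distinct families. □

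*Remark 2* Lemma 7 has a by-product for the number of labelled $d$-polytopes with $m$ facets, where $d\ge6$ is fixed and $m\to\infty$. Take $k=\lfloor d/2\rfloor-1$, $p=\lfloor m/4\rfloor$ and $q=\lfloor m/(4k)\rfloor$. Form a pyramid if $d$ is odd, and truncate vertices until there are $m$ facets. Both operations can be undone on labelled types, so there are at least $(m!)^{k(k-1)/8-o(1)}$ types. The exponent has the same order $d^2$ as in the upper bounds of Goodman and Pollack (1986) and Alon (1986). For large $d$, this improves on the best lower bound known to us, $(m!)^{d-2-o(1)}$, due to Padrol et al. (2024).

## 7 Conclusion

We have measured how much combinatorial structure hard inequalities can impose on soft ones. In the range of Corollary 1, $h$ of them carry $\Theta(h^3)$ bits of information about the conflicts. For almost all families, the required number is $2^{m/3}$ up to polynomial factors. For mixed-integer formulations of subsets of $\{0,1\}^n$ without additional integer variables, the worst case is $\Theta(2^{n/3})$.

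The worst-case exponent for RIISs remains open between $1/3$ and $1/2-\varepsilon$. By Theorem 4, only families whose gap is linear in $m$ can have an exponent above $1/3$. Deciding whether they do requires a better understanding of certificates that average many stored numbers.
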